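# A SHORT PROOF OF THE SMOOTH FIT PRINCIPLE FOR IMPULSE CONTROL OF NONDEGENERATE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wu [SIAM J. Control Optim., 48 (2009), pp. 594–617] showed that the value function of a discounted impulse control problem in $\mathbb R^n$ belongs to $W^{2,p}_{\rm loc}$ for all finite $p$, and hence to $C^1$. Their setting has a nondegenerate diffusion, Lipschitz data, a sufficiently large discount rate, and a coercive, subadditive transaction cost with a positive fixed part. We give a short proof that starts from the definition of the value function. It solves a linear Dirichlet problem and examines a point where the solution is farthest from the value function. The original hypotheses that the volatility be locally $C^{1,1}$ and the transaction cost be continuous away from the origin are not needed.

**Key words.** stochastic impulse control, smooth fit, resolvent approximation, maximum principle

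**AMS subject classifications.** 49N25, 49N60, 93E20

## 1. Introduction.

Consider a diffusion in $\mathbb R^n$ driven by a Brownian motion $W$,

$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x. \tag{1.1}$$

A controller may shift the state by vectors $\xi_1,\xi_2,\dots$ at times $\tau_1\le\tau_2\le\cdots$. If $V$ denotes this policy and $X^V$ the resulting state, the controller pays

$$J_x[V]=\mathbb E\Big(\int_0^\infty e^{-rt}f(X^V(t))\,dt+\sum_{i\ge1}e^{-r\tau_i}B(\xi_i)\Big). \tag{1.2}$$

The smooth fit principle asserts that the least cost $u(x)=\inf_VJ_x[V]$ is continuously differentiable, even on the boundary between the region where one waits and the region where one acts.

For nonnegative impulses in a bounded domain, regularity was studied by Bensoussan and Lions [2], and local $C^{1,1}$ estimates were obtained by Caffarelli and Friedman [4]; see also Jain [12]. For impulses in all directions in $\mathbb R^n$, the main theorem of Guo and Wu [10, Theorem 4.2] states that $u\in W^{2,p}_{\rm loc}$ for every $p<\infty$. Their argument converts viscosity inequalities into distributional ones and estimates mollified second differences. Davis, Guo, and Wu [7] allow jumps in the dynamics and cross the free boundary by means of a penalized obstacle problem. Bayraktar, Emmerling, and Menaldi [1] treat jumps of infinite variation by a distributional argument, assuming smoother coefficients and a semiconcave running cost. More recently, Federico, Ferrari, and Rosestolato [8] gave a short proof of the $C^1$ property when the value function is already known to be locally semiconcave (in our sign convention).

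**Our work.** We prove the theorem of Guo and Wu under conditions (A1)–(A5) below, which follow from their hypotheses. Let $\mathcal L$ be the operator (2.1). On a ball, we solve the *linear* equation

$$\mathcal Lw+\frac{w-u}{\varepsilon}=f$$

with boundary values $u$. The solution is $C^2$, so it can itself serve as a test function for $u$. This shows at once that $w\ge u$ and that a positive maximum of $w-u$ lies in the action region.

We use this observation twice. On a ball that misses the action region it gives $w=u$, so $u$ is $C^2$ there. On an arbitrary ball, an optimal impulse carries the maximum point to a point where $u$ is $C^2$, and the second derivative test gives $w-u\le C\varepsilon$. Thus $w\to u$ while $\mathcal Lw$ stays bounded, and the theorem follows from the linear $L^p$ estimate.

Two ideas are borrowed. Approximating the solution of a variational inequality by a singular perturbation of this kind goes back to Brezis and Stampacchia [3]. Transferring regularity along an optimal impulse is the central device of [10]; compare also [4, 12]. Our contribution is to combine them at a single maximum point, in section 4. Sections 2 and 3 contain standard facts, which we prove so that no result of [10] is assumed. The two results that we quote from linear elliptic theory are stated in Appendix A.

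## 2. Formulation and assumptions.

**2.1. Model formulation.** Let $W$ be an $m$-dimensional Brownian motion with natural filtration $(\mathcal F_t)$. A *control* $V=(\tau_1,\xi_1;\tau_2,\xi_2;\dots)$ is given by stopping times $0\le\tau_1\le\tau_2\le\cdots$ with $\tau_i\to\infty$ a.s., and by $\mathcal F_{\tau_i}$-measurable random vectors $\xi_i\in\mathbb R^n$. The state $X^V$ starts from $x$, jumps by $\xi_i$ at $\tau_i$, and follows the dynamics (1.1) between impulses. The *value function* is $u(x)=\inf_VJ_x[V]$, with $J$ as in (1.2). Since controls are functionals of $W$, we may take $W$ to be the coordinate process on Wiener space.

**2.2. Assumptions and notations.** Vectors and matrices carry the Euclidean norm. The following conditions are in force throughout.

- **(A1)** $\mu:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to\mathbb R^{n\times m}$ are Lipschitz, with constants $C_\mu$ and $C_\sigma$.
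- **(A2)** $f\ge0$ is Lipschitz, with constant $C_f$.
- **(A3)** $B:\mathbb R^n\to\mathbb R$ is Borel, $K:=\inf B>0$, $B(\xi)\to\infty$ as $|\xi|\to\infty$, and $B(\xi+\eta)+K\le B(\xi)+B(\eta)$ for all $\xi,\eta$.
- **(A4)** $r>2C_\mu+C_\sigma^2$.
- **(A5)** $A(x):=\frac12\sigma(x)\sigma(x)^{\mathsf T}\ge cI$ for some $c>0$ and all $x$.

These are the hypotheses of [10, Theorem 4.2], except that we omit $\sigma\in C^{1,1}_{\rm loc}$ and weaken $B\in C(\mathbb R^n\setminus\{0\})$ to measurability. As in [10], we write

$$\mathcal L\varphi=-\operatorname{tr}[AD^2\varphi]-\mu\cdot D\varphi+r\varphi,\qquad \mathcal Mu(x)=\inf_{\xi\in\mathbb R^n}\big(u(x+\xi)+B(\xi)\big). \tag{2.1}$$

**2.3. Preliminary results.**

**LEMMA 2.1.** *For every control $V$ and all $x,y\in\mathbb R^n$,*

$$J_x[V]\le J_y[V]+\frac{2C_f}{r}|x-y|. \tag{2.2}$$

*The functions $u$ and $\mathcal Mu$ are finite and Lipschitz, and $0\le u\le\mathcal Mu$.*

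*Proof.* Let $Z$ be the difference of the states started at $x$ and $y$ under $V$. The impulses cancel in $Z$, so Itô's formula, Gronwall's inequality, and (A4) give $\mathbb E|Z(t)|^2\le e^{rt}|x-y|^2$. Hence $\mathbb E|Z(t)|\le e^{rt/2}|x-y|$, which yields (2.2).

By (A1) and (A4), the function $2z\cdot\mu(z)+|\sigma(z)|^2-r|z|^2$ is bounded above. The same argument therefore gives $\mathbb E|X(t)|=O(e^{rt/2})$ for the solution of (1.1). So the control $\tau_i=i$, $\xi_i=0$ has finite cost, and $u$ is finite.

Finally, an impulse at time $0$ is deterministic, so

$$\mathcal Mu(x)=\inf\{J_x[V]:\tau_1=0\}. \tag{2.3}$$

Thus $0\le u\le\mathcal Mu\le u+B(0)$, and both functions are Lipschitz by (2.2). ∎

It follows that $\mathbb R^n$ is divided into the open *continuation region* and the closed *action region*,

$$\mathcal C=\{u<\mathcal Mu\},\qquad \mathcal A=\{u=\mathcal Mu\}.$$

The next lemma, a variant of [10, Proposition 2], bounds the increments of $u$ at a point of $\mathcal A$ by those at a point of $\mathcal C$.

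**LEMMA 2.2.** *For every ball $U$ there is a compact set $Y\subset\mathcal C$ with the following property: for each $x\in\mathcal A\cap U$ there exists $y\in Y$ such that*

$$u(x+h)-u(x)\le u(y+h)-u(y)\qquad\forall h\in\mathbb R^n. \tag{2.4}$$

*Proof.* By (A3) there is an $R$ such that $|x+\xi|\le R$ whenever $x\in U$ and $B(\xi)\le1+\sup_Uu$. The set

$$Y=\{y:\ |y|\le R,\ u(y)+K\le\mathcal Mu(y)\}$$

is compact and contained in $\mathcal C$.

Given $x\in\mathcal A\cap U$, choose $\xi_k$ with $u(x+\xi_k)+B(\xi_k)\to u(x)$. Since $u\ge0$, we have $|x+\xi_k|\le R$ for large $k$. Along a subsequence $x+\xi_k\to y$, and then $B(\xi_k)\to u(x)-u(y)$. For any $h$, the inequality $u\le\mathcal Mu$ and (A3) give

$$\begin{aligned}u(x+h)&\le u(x+\xi_k+h)+B(\xi_k),\\ u(x)&\le u(x+\xi_k+h)+B(\xi_k)+B(h)-K.\end{aligned}$$

In the limit, the first line is (2.4). The second becomes $u(y)+K\le u(y+h)+B(h)$ for all $h$, so $y\in Y$. ∎

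## 3. Value function as viscosity solution.

We need only the following two inequalities, which express the known viscosity property of $u$ (cf. [10, Theorem 3.2] and [15]).

**LEMMA 3.1.** *Let $\varphi$ be $C^2$ near $x$, with $\varphi(x)=u(x)$.*

1. *If $\varphi\ge u$ near $x$, then $\mathcal L\varphi(x)\le f(x)$.*
2. *If $\varphi\le u$ near $x$ and $x\in\mathcal C$, then $\mathcal L\varphi(x)\ge f(x)$.*

*Proof.* We begin with the usual conditioning argument (see [5] for a general discussion). Let $X$ solve (1.1), let $V$ be a control, and let $\rho\le\tau_1$ be a bounded stopping time. The process $W^\rho=W(\rho+\cdot)-W(\rho)$ is a Brownian motion independent of $\mathcal F_\rho$. Freeze the path of $W$ on $[0,\rho]$ and regard

$$V^\rho=(\tau_1-\rho,\xi_1;\tau_2-\rho,\xi_2;\dots)$$

as a function of $W^\rho$. For almost every frozen path this is a control. Indeed, for Borel $\Gamma$ the event $\{\tau_i-\rho\le t,\ \xi_i\in\Gamma\}$ lies in $\mathcal F_{\rho+t}$, so it is determined by the frozen path and $W^\rho|_{[0,t]}$.

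Before $\rho$ we have $X^V=X$. From $\rho$ to the first impulse, and from each impulse to the next, $X^V$ is given by the solution map of (1.1), applied to the current position and the subsequent increments of $W$. After $\rho$ it is therefore the state started at $X(\rho)$, driven by $W^\rho$, and controlled by $V^\rho$. Integrating first over $W^\rho$, we obtain

$$J_x[V]=\mathbb E\Big(\int_0^\rho e^{-rt}f(X(t))\,dt+e^{-r\rho}J_{X(\rho)}[V^\rho]\Big). \tag{3.1}$$

Now let $N$ be a small closed ball centered at $x$, and put

$$\theta=1\wedge\inf\{t:X(t)\in\partial N\}>0,\qquad \rho=\theta\wedge\tau_1.$$

Subtracting Dynkin's formula for $\varphi$ from (3.1) gives

$$J_x[V]-u(x)=\mathbb E\Big(\int_0^\rho e^{-rt}(f-\mathcal L\varphi)(X(t))\,dt+e^{-r\rho}\big[J_{X(\rho)}[V^\rho]-\varphi(X(\rho))\big]\Big). \tag{3.2}$$

(1) If the assertion fails, choose $N$ and $\delta>0$ so that $f-\mathcal L\varphi\le-\delta$ and $u\le\varphi$ on $N$. Put $\kappa=\delta e^{-r}\mathbb E\theta>0$. By Lemma 2.1 and compactness, there are a finite Borel partition $(N_j)$ of $N$ and controls $V_j$ such that $J_z[V_j]\le u(z)+\kappa/2$ for all $z\in N_j$. Let $V$ wait until $\theta$ and then, if $X(\theta)\in N_j$, apply $V_j$ to $W^\theta$. Then $\rho=\theta$, and (3.2) gives $J_x[V]-u(x)\le-\kappa+\kappa/2<0$. This contradicts the definition of $u$.

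(2) If the assertion fails, choose $N$ and $\delta>0$ so that $f-\mathcal L\varphi\ge\delta$, $u\ge\varphi$, and $\mathcal Mu\ge\varphi+\delta$ on $N$. Let $V$ be any control. Both terms under the expectation in (3.2) are nonnegative. On $\{\tau_1>\theta\}$ the first is at least $\delta e^{-r}\theta$. On $\{\tau_1\le\theta\}$ the control $V^\rho$ acts at time $0$, so by (2.3) the second is at least $\delta e^{-r}\ge\delta e^{-r}\theta$. Hence $J_x[V]\ge u(x)+\delta e^{-r}\mathbb E\theta$. Since $\theta$ does not depend on $V$, this again contradicts the definition of $u$. ∎

## 4. Regularity of value function.

Let $U$ be an open ball and let $\varepsilon>0$. Since $f+u/\varepsilon$ is Lipschitz, Theorem A.1 provides a solution $w=w_\varepsilon\in C^2(U)\cap C(\overline U)$ of

$$\mathcal Lw+\frac{w-u}{\varepsilon}=f\ \text{ in }U,\qquad w=u\ \text{ on }\partial U. \tag{4.1}$$

**LEMMA 4.1.** *We have $w\ge u$ in $\overline U$. If the maximum of $w-u$ over $\overline U$ is positive, it is attained in $\mathcal A\cap U$.*

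*Proof.* Suppose that $w-u$ has a negative minimum or a positive maximum $d$, attained at $x$. Then $x\in U$. The function $\varphi=w-d$ satisfies $\varphi(x)=u(x)$ and, by (4.1),

$$\mathcal L\varphi(x)=f(x)-\Big(r+\frac1\varepsilon\Big)d.$$

At a negative minimum we would have $\varphi\ge u$ and $\mathcal L\varphi(x)>f(x)$, which Lemma 3.1(1) excludes. At a positive maximum we have $\varphi\le u$ and $\mathcal L\varphi(x)<f(x)$, so $x\in\mathcal A$ by Lemma 3.1(2). ∎

**COROLLARY 4.2.** *$u\in C^2(\mathcal C)$.*

*Proof.* For any ball $U\subset\mathcal C$, Lemma 4.1 forces $w=u$ in $U$. ∎

**THEOREM 4.3** ($W^{2,p}_{\rm loc}$-regularity). *Assume* (A1)–(A5). *Then $u\in W^{2,p}(\mathcal O)$ for every bounded open set $\mathcal O\subset\mathbb R^n$ and every $1\le p<\infty$. Consequently $u\in C^1(\mathbb R^n)$.*

*Proof.* It suffices to treat a ball $\mathcal O$ and $p>n$. Take an open ball $U\supset\overline{\mathcal O}$, and let $Y\subset\mathcal C$ be the compact set of Lemma 2.2. By Corollary 4.2 there is a constant $C\ge0$ such that

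$$f(x)+\operatorname{tr}[A(x)D^2u(y)]+\mu(x)\cdot Du(y)\le C\qquad\forall x\in U,\ y\in Y. \tag{4.2}$$

We claim that for every $\varepsilon>0$ the solution of (4.1) satisfies

$$0\le w-u\le C\varepsilon\quad\text{in }U. \tag{4.3}$$

By Lemma 4.1, we need only bound $w-u$ at a maximum point $x\in\mathcal A\cap U$. Take $y\in Y$ as in Lemma 2.2. For small $h$, the maximality of $x$ and (2.4) give

$$w(x+h)-w(x)\le u(x+h)-u(x)\le u(y+h)-u(y).$$

The two outer expressions are $C^2$ in $h$ near $0$ and vanish at $0$. Hence

$$Dw(x)=Du(y),\qquad D^2w(x)\le D^2u(y).$$

Since $A(x)\ge0$ and $w(x)\ge u(x)\ge0$, it follows from (4.1) and (4.2) that

$$\frac{w(x)-u(x)}{\varepsilon}=f(x)+\operatorname{tr}[A(x)D^2w(x)]+\mu(x)\cdot Dw(x)-rw(x)\le C.$$

This proves (4.3).

By (4.3) and (4.1), $w_\varepsilon\to u$ uniformly in $U$ as $\varepsilon\to0$, and

$$f-C\le\mathcal Lw_\varepsilon\le f\quad\text{in }U. \tag{4.4}$$

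Theorem A.2, applied to the fixed operator $\mathcal L$, shows that $(w_\varepsilon)_{0<\varepsilon\le1}$ is bounded in $W^{2,p}(\mathcal O)$. By weak compactness its limit $u$ belongs to $W^{2,p}(\mathcal O)$. As $p>n$, the Sobolev embedding gives $u\in C^1(\overline{\mathcal O})$. ∎

**REMARK 1.** The proofs in [10] and [7] also use the facts of sections 2 and 3, together with linear Schauder and $L^p$ theory. The following further steps in those proofs are no longer needed.

- Both obtain Corollary 4.2 from the uniqueness theorem for second order viscosity solutions [6]. Here $u$ is compared only with $C^2$ functions.
- In [10], Ishii's theorem [11] is used to pass from viscosity to distributional inequalities. The hypothesis $\sigma\in C^{1,1}_{\rm loc}$ enters at that step.
- Both estimate second differences and mollify. They then handle the free boundary by a separate case [10] or by a regularity theorem for an obstacle problem, proved by penalization [7]. Here boundary and interior points of $\mathcal A$ are treated alike, and no nonlinear equation is solved.

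**REMARK 2.** Estimate (4.4) is a bound of Lewy–Stampacchia type [13] for the approximations. Schikorra [14] observes that obstacle problems lead to two-sided viscosity inequalities. For operators of the form $F(D^2u)$, he derives $C^{1,\alpha}$ regularity from them by a blow-up argument. For our linear operator, (4.1) produces the two-sided bound directly in the classical sense.

## Appendix A. Linear elliptic equations.

Let $U$ be an open ball. Let $\mathcal L$ be as in (2.1), with $A$ and $\mu$ Lipschitz on $\overline U$, $A\ge cI$ for some $c>0$, and $r>0$. These conditions hold under (A1), (A4), and (A5). We use the following special cases of two textbook theorems.

**THEOREM A.1** (Schauder; [9, Theorem 6.13]). *Let $\lambda\ge0$, let $g$ be Lipschitz on $\overline U$, and let $\psi\in C(\partial U)$. Then there exists $w\in C^2(U)\cap C(\overline U)$ with $\mathcal Lw+\lambda w=g$ in $U$ and $w=\psi$ on $\partial U$.*

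**THEOREM A.2** (Calderón–Zygmund; [9, Theorem 9.11]). *Let $1<p<\infty$, and let $\mathcal O$ be a ball with $\overline{\mathcal O}\subset U$. There is a constant $C'$, depending only on $p$, $\mathcal O$, $U$, and $\mathcal L$, such that*

$$\|w\|_{W^{2,p}(\mathcal O)}\le C'\big(\|w\|_{L^p(U)}+\|\mathcal Lw\|_{L^p(U)}\big)$$

*for every $w\in C^2(U)$ for which the right-hand side is finite.*
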